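# Tight Tradeoffs between Mistakes and Oracle Calls in Transductive Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost, in mistakes, of accessing a concept class only through an oracle in transductive online learning. Consider classes of VC dimension at most $v$ and Littlestone dimension at most $d$, on a sequence of $T$ instances known in advance. We prove that with $T^k$ oracle calls, the optimal expected number of mistakes in the realizable case is

$$2^{\Theta(\sqrt{v/k})}\cdot\min\{d,\;v\log T\},$$

up to universal constant factors. This holds for every $k$ between a universal constant and $v$, and every $T\ge(2v)^{2\sqrt{v/k}}$. The upper bound uses only a weak consistency oracle, and the lower bound holds even for weighted Empirical Risk Minimization (ERM).

In particular, polynomially many calls, with an exponent that does not depend on the class, give $2^{O(\sqrt d)}$ mistakes for every Littlestone class and $2^{O(\sqrt v)}\log T$ mistakes for every VC class. On the other hand, $O(d)$ or $O(v\log T)$ mistakes require $T^{\Omega(v)}$ calls. This answers in the negative a question of Attias, Hanneke and Ramaswami, who asked whether $T^C2^{O(v)}$ calls suffice. For the agnostic case, we show that $\tilde O(\sqrt T)$ regret takes $T^{v/2\pm O(1)}$ consistency queries.

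## 1 Introduction

In online classification, a learner labels instances one at a time and is told the correct label after each prediction. In the transductive version of the problem, the learner sees all $T$ instances before it starts [BKM97, KK05, HMS23]. Suppose the labels come from a known class of VC dimension $v$ and Littlestone dimension $d$. Then the Standard Optimal Algorithm (SOA) makes at most $d$ mistakes, and Halving makes $O(v\log T)$ [Lit88].

Both algorithms need global information about the class. Batch learning needs only a procedure that fits a concept to a sample, so it is natural to ask how far such a procedure takes an online learner. With an ERM oracle, $2^{O(d)}$ mistakes are achievable [AAD+23, KS24]. Attias, Hanneke and Ramaswami [AHR25] proved that $\Omega(2^d)$ mistakes are unavoidable in the standard online model, for any finite number of calls.

They also showed that the transductive model behaves differently. There, $O(T^{v+1})$ calls to a weak consistency oracle, which only reports whether a sample is realizable, recover all labelings of the sequence and hence the optimal mistake bound. So the known general algorithms are exponential in the dimension either in their mistakes or in their calls. For thresholds, unions of intervals and Hamming balls, [AHR25] avoided both costs. This leaves three questions, the second of which is their first open problem.

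- *Can a fixed polynomial number of calls give a mistake bound that is subexponential in the dimension, for every class?*
- *Do $T^C2^{O(v)}$ calls, for a universal constant $C$, suffice for $O(d)$ or $O(v\log T)$ expected mistakes?*
- *What is the optimal number of mistakes for each budget between $T^{O(1)}$ and $T^{v}$?*

Recently, Wu [Wu26] proved that polynomially many weighted ERM calls cannot match Halving on certain finite classes whose dimension grows with $T$. That result does not cover budgets exponential in the dimension, or classes of fixed dimension. We answer all three questions. Appendix A discusses further related work and the origins of our tools.

### 1.1 Our Contribution

Write $D=\min\{d,v\log T\}$. Table 1 summarizes the results.

**Results for the Realizable Setting (Section 3).**

- Our main result is a randomized algorithm that uses only the weak consistency oracle. With $T^k$ calls, it is within a factor $2^{O(\sqrt{v/k})}$ of the best mistake bound for the given class and sequence. This factor depends on neither $T$ nor the Littlestone dimension. The running time is polynomial in the budget of calls.
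- We prove a matching lower bound for weighted ERM. It uses Wu's composition of hard instances, with a new comparison class whose dimension does not grow with $T$.
- Consequently, the best guarantee with $T^C2^{O(v)}$ calls is $2^{\Theta(\sqrt v)}D$. A constant-factor overhead takes $T^{\Theta(v)}$ calls, so the enumeration algorithm of [AHR25] is optimal up to a constant in the exponent.
- The algorithm extends to partial concepts, and to instances that arrive in an unknown order.

**Results for the Agnostic Setting (Section 4).** With consistency queries there is no comparable saving. For fixed $v$, regret $\tilde O(\sqrt T)$ requires $\tilde\Omega(T^{(v-1)/2})$ calls, and $O(T^{v/2+1})$ calls suffice.

| Realizability | Oracle type | Oracle calls | Mistakes or regret | Reference |
|---|---|---|---|---|
| Realizable | ERM | $2^{O(d)}$ | $2^{O(d)}$ | [AAD+23, KS24] |
| Realizable | Weak consistency | $O(T^{v+1})$ | $O(D)$ | [AHR25] |
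| Realizable | Weak consistency | $T/20$ | $\Omega(T)$ | [AHR25] |
| Realizable | Weighted ERM | $T^{O(1)}$ | $\Omega(\sqrt{T\log N})$, for $N=2^{\lfloor T^\beta\rfloor}$ concepts | [Wu26] |
| Realizable | Weak consistency | $T^k$ | $2^{O(\sqrt{v/k})}D$ | Theorems 3.1, 3.3 |
| Realizable | Weighted ERM | $T^k$ | $2^{\Omega(\sqrt{v/k})}\cdot\Omega(D)$ | Theorem 3.2 |
| Agnostic | ERM | $T^k$ | $\Omega(T^{1-k/(v-1)})$ | Theorem 4.1 |
| Agnostic | Weak consistency | $O(T^k)$ | $\tilde O(T^{1-(k-1)/v}+\sqrt T)$ | Theorem 4.1 |

*Table 1: Tradeoffs in transductive online learning. The two new realizable rows are for the range of Theorem 3.3. In the last row $v$ is fixed.*

## 2 The Learning Model: Transductive Online Learning with Oracle Access

We use the model of [AHR25]. An oblivious adversary fixes a class $\mathcal C\subseteq\{0,1\}^{\mathcal X}$, instances $x_1,\dots,x_T$, and labels $y_1,\dots,y_T$. The learner receives the instances and upper bounds on the dimensions of $\mathcal C$. In round $t$ it may call an oracle for $\mathcal C$. It then predicts $\hat y_t$ and observes $y_t$.

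In the *realizable* setting, the labels agree with some concept of $\mathcal C$, and we count mistakes. In the *agnostic* setting, the labels are arbitrary, and the *regret* is the number of mistakes minus that of the best concept.

We identify $x_t$ with the index $t\in[T]$, and $\mathcal C$ with its restriction to the sequence, a subset of $\{0,1\}^T$. This increases neither dimension. Our algorithms query only these points, and in our lower bounds they form the whole domain. We assume $T\ge2$, and $\log$ is in base $2$.

**Definition 2.1 (Oracles).**

- *Weak consistency:* given a labeled sample, reports whether some concept agrees with it.
- *ERM:* in addition, returns such a concept if there is one.
- *Agnostic ERM:* returns a concept with the fewest errors on the sample.
- *Weighted ERM:* given $w\in\mathbb R^T$, returns a concept $h$ maximizing $\langle w,h\rangle$.

One call to any of these oracles simulates a call to those listed before it. Our lower bounds hold even when ties are broken in favor of the lexicographically first concept.

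Let $M^*(v,d,T,Q)$ be the optimal worst-case expected number of mistakes in the realizable setting. The worst case is over classes of VC dimension at most $v$ and Littlestone dimension at most $d$. The optimum is over randomized learners that make at most $Q$ calls in expectation on every such instance.

Finally, let $\mathrm{opt}$ be the optimal deterministic mistake bound on the given sequence for a learner that knows $\mathcal C$. It satisfies $\mathrm{opt}\le\min\{d,v\log(T+1)\}$; see Appendix B.

## 3 Transductive Online Learning: The Realizable Setting

**Theorem 3.1 (Upper Bound with Weak Consistency Oracle).** *Let $1\le k\le v$ be integers and $\ell=\lceil\sqrt{v/k}\,\rceil$. There is a randomized learner that uses $(T\ell^\ell)^{O(k)}$ time and weak consistency calls, and makes at most*

$$25^{\ell}(\mathrm{opt}+1)$$

*expected mistakes on every class of VC dimension at most $v$ and every realizable sequence.*

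For $k=1$ the number of calls is $T^{O(1)}v^{O(\sqrt v)}$. Since the VC dimension is at most the Littlestone dimension, the number of mistakes is then $2^{O(\sqrt d)}$.

**Proof sketch.** Think of a set of future instances as *alive* if the version space shatters it. The proof uses a variant that is cheaper to test. Sets die as labels arrive, and the empty set lives to the end. If an alive set has few alive supersets, we can list all label sequences that keep it alive. We can then predict until it dies at a cost of $\mathrm{opt}+1$ mistakes.

To reach this situation, take nested random samples of the instances at $\ell$ scales. Call a set *light* at a scale if it has few alive extensions inside that sample. To make a light set light at the next scale, it is enough to outlast two lists of its supersets. Those in the first list are larger by about $v/\ell$ points. Those in the second are already light at the next scale. Alive sets have size $O(v)$, so this recursion has depth $O(\ell)$.

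The lists have length $T^{O(k)}$, so we cannot recurse on each member. Instead we process many sets as one batch and sample from the union of their lists. Once the sample has died, the survivors fit into one more batch. Each call therefore has only five recursive calls. The full proof is in Appendix C. ∎

**Theorem 3.2 (Lower Bound with Weighted ERM Oracle).** *Let $1\le k\le v\le d$ be integers and $T\ge(2v)^{2\sqrt{v/k}}$. For the weighted ERM oracle,*

$$M^*(v,d,T,T^k)\ \ge\ \tfrac1{120}\,2^{\sqrt{v/k}/100}\,\min\{d,v\log T\}.$$

**Proof sketch.** Following [Wu26], we concatenate two hard instances. The second is hidden behind a comparison class that almost always offers the oracle a better answer. This doubles the number of mistakes, and we repeat it $\ell$ times.

Our comparison class consists of random words over an alphabet of size $A=T^{\Theta(1/\ell)}$, written in unary. It has $T^{O(k)}$ members, but its Littlestone dimension is only $O(k\log T/\log A)=O(k\ell)$. The $\ell$ levels thus add $O(k\ell^2)$ to both dimensions. The full proof is in Appendix D. ∎

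The two bounds combine as follows.

**Theorem 3.3 (Optimal Tradeoff between Mistakes and Oracle Calls).** *There is a universal constant $k_0$ such that, for all integers $k_0\le k\le v\le d$, all $T\ge(2v)^{2\sqrt{v/k}}$, and each oracle of Definition 2.1,*

$$\tfrac1{120}\,2^{\sqrt{v/k}/100}\ \le\ \frac{M^*(v,d,T,T^k)}{\min\{d,v\log T\}}\ \le\ 2^{O(\sqrt{v/k})}.$$

**Proof.** The lower bound is Theorem 3.2. For the upper bound, let $C\ge1$ be an integer such that Theorem 3.1 with parameter $k'$ uses at most $(T\ell^\ell)^{Ck'}$ calls. Set $k_0=9C^2$ and $k'=\lfloor k/k_0\rfloor\ge k/(2k_0)$.

Then $\ell=\lceil\sqrt{v/k'}\,\rceil$ is at most $v$ and at most $2\sqrt{2k_0}\sqrt{v/k}$. Hence $\ell^\ell\le T^{\sqrt{2k_0}}$, and the number of calls is at most $T^{C(1+\sqrt{2k_0})k/k_0}\le T^k$. Finally, $\mathrm{opt}+1\le3D$. ∎

**Corollary 3.4.** *For any function $f$, no learner that makes $f(v)\,T^{o(v)}$ expected calls guarantees $O(d)$ or $O(v\log T)$ expected mistakes. In particular, $T^C2^{O(v)}$ calls do not suffice.*

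**Proof.** For each $v$, take $T\ge f(v)$ large enough for Theorem 3.2, and let $d=\lceil v\log T\rceil$. The budget is at most $T^k$ with $k=o(v)$. The number of mistakes then exceeds both $d$ and $v\log T$ by a factor that tends to infinity with $v$. ∎

### 3.1 Partial Concepts and Unknown Order

Partial concepts may be undefined at some points. In the standard online model they cannot be learned with an ERM oracle, even when $d=1$ [AHR25]. Our algorithm handles them unchanged. It also adapts to standard online learning on a known finite domain. The proof is in Appendix C.5.

**Theorem 3.5 (Extensions of the Upper Bound).** *With the time and calls of Theorem 3.1, the following hold.*

1. *For partial concept classes, $25^\ell(\min\{d,(v+1)\log(T+1)\}+1)$ expected mistakes are achievable.*
2. *If the set of $T$ instances is known but their order is not, $2^{O(\sqrt{v/k})}k\log T$ expected mistakes are achievable.*

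## 4 Transductive Online Learning: The Agnostic Setting

In Theorem 3.3 all four oracles give the same tradeoff. This fails in the agnostic setting. For fixed $v$, agnostic ERM gives $O(\sqrt T)$ regret with $O(T)$ calls [CS13], while the two weaker oracles need far more.

**Theorem 4.1 (Regret with ERM and Weak Consistency Oracles).** *Let $v\ge2$.*

1. *Every learner that makes at most $Q\ge1$ expected calls to the ERM oracle has expected regret at least $T/(16Q^{1/(v-1)})$ on some class of Littlestone dimension at most $v$.*
2. *For every integer $2\le m\le T$, there is a learner with $2T(m+1)^v$ weak consistency calls and expected regret $O\big(vT\log m/m+\sqrt{vT\log m}\big)$ on all classes of VC dimension at most $v$.*

The proof is in Appendix E. The lower bound also applies to the standard online model. It shows that the $T^{O(v)}$ weak consistency calls used in [AHR26] for $\tilde O(\sqrt T)$ regret are necessary, up to a constant in the exponent.

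## 5 Discussion

Knowing the instances in advance reduces the cost of oracle access from exponential in the Littlestone dimension to exponential in the square root of the VC dimension. With a fixed polynomial budget, no further reduction is possible. We have not optimized the constants in the exponents, and the following questions remain open.

- *Can a deterministic learner achieve the bound of Theorem 3.1?*
- *What is the tradeoff for nearly linear budgets, and for horizons shorter than $(2v)^{2\sqrt{v/k}}$?*

# Appendices

## A Additional Related Work

**Oracle-Efficient Online Learning.** Hazan and Koren [HK16] proved running-time lower bounds for learning with optimization oracles. Daskalakis and Golowich [DG24] studied the weak consistency oracle in PAC learning. Li [Li26] separated deterministic from randomized learners for thresholds. In the agnostic online model, [AHR26] proved an $\Omega(T/Q)$ regret bound for $Q=o(\sqrt T)$ calls to agnostic ERM, which is a stronger oracle than the one in Theorem 4.1.

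**Lower Bounds by Composition.** The closest work is [Wu26]. Besides the bound in Table 1, it shows that polynomially many calls force $\exp(\Omega(\log T/\log\log T))$ mistakes on classes with $\log N=\Theta(\log^2T)$. Its comparison classes consist of more than $Q$ uniformly random binary strings, so their dimension grows like $\log Q$.

In Appendix D, the composition, the use of a hitting set for halfspaces, the hypercontractive density estimate and the treatment of ties all follow Wu. The large alphabet, the dimension bounds and the choice of base instance are what we add.

**Tools for the Upper Bound.** The counting inequality in Lemma C.2 is Pajor's argument [Paj85]. Predicting so as to preserve shattered sets appears in [Han12, AHHM21], and predicting by tree rank in [Lit88, BKM97]. Handling a random sample and then its survivors is Clarkson's method for linear programming [Cla95]. A recursion that reduces either a dimension or a size also underlies the subexponential simplex algorithms [Kal92, MSW96].

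## B Preliminaries

A class *shatters* a set if it realizes every labeling of that set. The *VC dimension* is the largest size of a shattered set. The *Littlestone dimension* is the largest depth of a complete binary tree, with instances at the nodes and labels on the edges, all of whose branches are realizable. It is at least the VC dimension, and it equals the optimal deterministic online mistake bound, which SOA attains [Lit88].

By Sauer's lemma, a class of VC dimension at most $p$ has at most $\binom n{\le p}\le(n+1)^p$ labelings on $n$ points. For $n\ge p$ we also have $\binom n{\le p}\le(en/p)^p$.

**Definition B.1 (Rank).** The *rank* of a rooted binary tree is the largest $r$ such that it contains a subdivision of the complete binary tree of depth $r$, with edges directed away from the root. The empty tree has rank $-1$.

If the two subtrees below a node both have rank at least $r$, then the tree at that node has rank at least $r+1$. So a learner that predicts a child of larger rank lowers the current rank with each mistake. Conversely, an adversary can force a mistake at each of $r$ branchings.

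Thus $\mathrm{opt}$ is the rank of the tree of realizable label prefixes [BKM97]. Rank $r$ gives a Littlestone tree of depth $r$ and at least $2^r$ leaves. Hence $\mathrm{opt}\le\min\{d,v\log(T+1)\}$.

**Lemma B.2 (Unions).** *A union of $2^j$ classes of VC dimension at most $p$ has VC dimension at most $3(p+j)$. The same holds for the Littlestone dimension.*

**Proof.** Each class realizes at most $\binom n{\le p}$ labelings of $n$ points. It also realizes at most $\binom n{\le p}$ branches of a tree of depth $n$ in the Littlestone case, since a branch is determined by the positions at which SOA errs on it. If the union realizes all $2^n$, then

$$2^n\le2^j\tbinom n{\le p}\le2^{j+p}(3/2)^n.$$

This gives $n\le3(p+j)$. ∎

## C Transductive Online Learning with Weak Consistency Oracle: Upper Bounds

We prove Theorem 3.1. The parameters are

$$c=10k\ell,\qquad u=c\ell,\qquad\lambda=T^{1/\ell},\qquad L=12u\ln(2T),$$

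$$\Gamma=(4e\lambda L/c)^c,\qquad\theta=2^c\Gamma,\qquad B=\theta\Gamma,\qquad W=\lceil BL\rceil.$$

Note that $u\ge10v$. Since $(\ln 2T)^\ell\le2T\ell^\ell$,

$$\Gamma=T^{10k}(48e\ell\ln 2T)^{10k\ell}\le\big(2T^2(48e\ell^2)^\ell\big)^{10k}.$$

So all of these parameters, as well as $25^\ell$, are at most $(T\ell^\ell)^{O(k)}$.

### C.1 Alive Sets and Light Sets

Before the first round, the learner makes two independent random choices.

- It draws $R=\lceil3\log T\rceil$ independent uniform strings in $\{0,1\}^T$, called *probes*.
- It draws sets $I_0\subseteq I_1\subseteq\dots\subseteq I_\ell$. Here $I_\ell=[T]$ and $I_0=\emptyset$. For $i=\ell-1,\dots,1$, each point of $I_{i+1}$ is kept in $I_i$ independently with probability $1/\lambda$.

For a prefix $\pi\in\{0,1\}^t$, define

$$K(\pi)=\big\{Z\subseteq\{t+1,\dots,T\}:\ \pi\text{ together with }\sigma|_Z\text{ is realizable, for every probe }\sigma\big\}.$$

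Deciding whether $Z\in K(\pi)$ takes $R$ oracle calls, and we call this a *test*. The definition gives four properties.

- **(K1)** $K(\pi)$ is closed under taking subsets.
- **(K2)** $K(\pi0)$ and $K(\pi1)$ are contained in $K(\pi)$.
- **(K3)** $\emptyset\in K(\pi)$ if and only if $\pi$ is realizable.
- **(K4)** If $Z\in K(\pi0)\cap K(\pi1)$, then $Z\cup\{t+1\}\in K(\pi)$.

Time $t$ means that $t$ labels have been revealed. A set is *alive* at time $t$ if it belongs to $K_t=K(y_1\cdots y_t)$, and *dead* otherwise. Dead sets stay dead, and $\emptyset$ is always alive. Because the adversary is oblivious, the sequence $K_0,\dots,K_T$ depends on the probes and on no other choice of the learner.

Define

$$Y_t(Z)=\{x\notin Z:Z\cup\{x\}\in K_t\},\qquad \mathrm{Ext}_t(Z,i)=\{F\in K_t:Z\subseteq F\subseteq Z\cup I_i\}.$$

We say that $Z$ is *$i$-light* at time $t$ if $|\mathrm{Ext}_t(Z,i)|\le\theta$. An $i$-light set stays $i$-light. The empty set is $0$-light, and an $\ell$-light set has at most $\theta$ alive supersets.

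**Lemma C.1 (Good Initial Choices).** *With probability at least $1-T^{-5}-(2T)^{-u}$, both of the following hold.*

1. *Every alive set has fewer than $u$ points.*
2. *For all $t$, all $F\in K_t$ and all $0\le i<\ell$,*

$$|Y_t(F)\cap I_{i+1}|\le2\lambda\big(|Y_t(F)\cap I_i|+L\big).\tag{1}$$

**Proof.** Since $u\ge10v$, a set of $u$ points has at most $(eu/v)^v\le2^{u/2}$ realizable labelings. So all probes are realizable on it with probability at most $2^{-uR/2}\le T^{-3u/2}$. A union bound over at most $T^u$ sets, together with (K1), shows that part 1 fails with probability at most $T^{-u/2}\le T^{-5}$.

Fix probes that satisfy part 1. This fixes all the sets $Y_t(F)$, and there are at most $(T+1)^u\ell\le(2T)^{2u}$ triples $(t,F,i)$.

For $i\ge1$, condition on $I_{i+1}$ and let $n=|Y_t(F)\cap I_{i+1}|$. If (1) fails, then $n>2\lambda L$ and a $\mathrm{Bin}(n,1/\lambda)$ variable is less than half its mean. By the Chernoff bound, this has probability at most $e^{-n/(8\lambda)}\le e^{-L/4}$.

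For $i=0$, failure requires $|I_1|>2\lambda L$. As $|I_1|$ is binomial with mean $\lambda$, we have $\mathbb E\,2^{|I_1|}\le e^\lambda$. The probability is therefore at most $e^\lambda2^{-2\lambda L}\le e^{-L/4}$.

Since $e^{-L/4}=(2T)^{-3u}$, a union bound finishes the proof. ∎

From now on we assume that both parts of Lemma C.1 hold.

### C.2 Predicting at the Last Scale

All predictions are made by the following procedure.

**Lemma C.2 (The Procedure Play).** *Let $S$ be a nonempty family of at most $W$ alive, $\ell$-light sets. With $O(TW\theta)$ tests and at most $\mathrm{opt}+1$ mistakes, the learner can predict until every member of $S$ is dead or the sequence ends.*

**Proof.** For a prefix $\pi$ that extends the revealed labels, let

$$f(\pi)=\big|\{(Z,F):Z\in S,\ Z\subseteq F\in K(\pi)\}\big|.$$

By (K2), a pair counted for $\pi0$ or for $\pi1$ is also counted for $\pi$, and its set $F$ omits the point $|\pi|+1$. By (K4), a pair counted for both gives the further pair $(Z,F\cup\{|\pi|+1\})$. Hence

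$$f(\pi0)+f(\pi1)\le f(\pi).\tag{2}$$

Let $P$ be the tree of extensions $\pi$ with $f(\pi)\ge1$. By (K1), these are the extensions for which $K(\pi)$ contains a member of $S$. Initially $f\le W\theta$. By (2), each level of $P$ has at most $W\theta$ pairs $(\pi,Z)$ with $Z\in S\cap K(\pi)$. Testing the two extensions of each such pair builds $P$ with $O(TW\theta)$ tests.

All prefixes in $P$ are realizable, so $P$ has rank at most $\mathrm{opt}$. The learner computes the ranks of all subtrees from the leaves upward, and always predicts a child of larger rank. It stops when the true prefix leaves $P$, at which time all of $S$ is dead. The current rank never increases, drops with every mistake, and is at least $-1$. ∎

### C.3 Passing to the Next Scale

**Lemma C.3 (Two Lists Suffice).** *Let $i<\ell$, and let $Z$ be alive and $i$-light at time $t$. Define*

$$G(Z)=\{F\in\mathrm{Ext}_t(Z,i+1):|F\setminus Z|\le c\}.$$

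1. *$|G(Z)|\le B$, and $G(Z)$ can be listed with $TB$ tests.*
2. *Every member of $G(Z)$ is $i$-light at time $t$.*
3. *Suppose that at a time $t'\ge t$, all $F\in G(Z)$ with $|F\setminus Z|=c$ are dead. Then $\mathrm{Ext}_{t'}(Z,i+1)$ consists of the alive members of $G(Z)$, and all but at most $\theta$ of them are $(i+1)$-light at time $t'$.*

**Proof.** *Part 1.* Let $\mathcal G_j$ be the family of sets in $\mathrm{Ext}_t(Z,i+1)$ with exactly $j$ points outside $Z\cup I_i$. Since $Z$ is $i$-light, $|\mathcal G_0|\le\theta$.

Removing one of these outside points from a member of $\mathcal G_{j+1}$ gives a member of $\mathcal G_j$. Therefore

$$(j+1)|\mathcal G_{j+1}|\le\sum_{F\in\mathcal G_j}|Y_t(F)\cap I_{i+1}|.$$

Adding a point of $Y_t(F)\cap I_i$ to $F\in\mathcal G_j$ gives another member of $\mathcal G_j$. Each member arises in this way at most $u$ times, because it has fewer than $u$ points. Therefore

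$$\sum_{F\in\mathcal G_j}|Y_t(F)\cap I_i|\le u|\mathcal G_j|.$$

Combining these two inequalities with (1),

$$(j+1)|\mathcal G_{j+1}|\le2\lambda(u+L)|\mathcal G_j|\le4\lambda L|\mathcal G_j|.$$

As $4\lambda L\ge c$, it follows that

$$|G(Z)|\le\sum_{j=0}^c|\mathcal G_j|\le\theta\sum_{j=0}^c\frac{(4\lambda L)^j}{j!}\le\theta\Big(\frac{4\lambda L}c\Big)^c\sum_{j=0}^c\frac{c^j}{j!}\le\theta\Gamma=B.$$

By (K1), we can list $G(Z)$ by starting at $Z$ and testing one-point extensions of the sets already found.

*Part 2.* For $F\in G(Z)$, the map $F'\mapsto Z\cup(F'\setminus F)$ is an injection from $\mathrm{Ext}_t(F,i)$ into $\mathrm{Ext}_t(Z,i)$.

*Part 3.* Suppose some $F'\in\mathrm{Ext}_{t'}(Z,i+1)$ has at least $c$ points outside $Z$. By (K1) and (K2), it contains an alive member of $G(Z)$ with exactly $c$ such points, contrary to the assumption. So every such $F'$ has $|F'\setminus Z|<c$ and belongs to $G(Z)$.

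The number of pairs $F\subseteq F'$ in $\mathrm{Ext}_{t'}(Z,i+1)$ is thus at most $2^cB=\theta^2$. For $F$ in this family, $F\cup I_{i+1}=Z\cup I_{i+1}$. So if $F$ is not $(i+1)$-light, it is the first member of more than $\theta$ pairs. There are at most $\theta$ such sets. ∎

### C.4 The Algorithm

The learner runs $\mathrm{Eliminate}(\{\emptyset\},0)$ and halts as soon as round $T$ is over.

> **Eliminate$(S,i)$**
>
> 1. Discard the dead members of $S$. If none remain, return.
> 2. If $i=\ell$, run Play on $S$ and return.
> 3. List $G(Z)$ for every $Z\in S$.
> 4. Let $U_1=\bigcup_{Z\in S}\{F\in G(Z):|F\setminus Z|=c\}$. Run $\mathrm{Sweep}(U_1,i)$.
> 5. Let $U_2$ consist of the members of $\bigcup_{Z\in S}G(Z)$ that are now alive and $(i+1)$-light. Run $\mathrm{Sweep}(U_2,i+1)$.
> 6. Run $\mathrm{Eliminate}(S,i+1)$.
>
> **Sweep$(U,i)$**
>
> 1. If $U$ is empty, return. Otherwise form $S'$ from $W$ independent uniform draws from $U$, and run $\mathrm{Eliminate}(S',i)$.
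> 2. Let $S''$ consist of the members of $U$ that are still alive. If $|S''|>W$, give up. Otherwise run $\mathrm{Eliminate}(S'',i)$.

The learner also gives up if it exceeds the time bound established below. After giving up, it predicts $0$ and makes no more calls.

**Proof of Theorem 3.1.**

*Every round is covered.* By steps 1, 2 and 6, all of $S$ is dead whenever $\mathrm{Eliminate}(S,i)$ returns. Hence all of $U$ is dead whenever $\mathrm{Sweep}(U,i)$ returns. Since $\emptyset$ never dies, the initial call cannot return. The recursion is finite, as shown below. So unless the learner gives up, all $T$ rounds take place inside calls to Play.

*The invariant.* We claim that in every call $\mathrm{Eliminate}(S,i)$, we have $|S|\le W$ and all members of $S$ are $i$-light. This is true of the initial call, and the size bound is preserved by construction. For lightness, consider the three recursive steps.

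- The members of $U_1$ are $i$-light by part 2 of Lemma C.3.
- The members of $U_2$ are $(i+1)$-light by definition. After step 4, part 3 of the lemma applies to every $Z\in S$. In particular, $U_2$ can be computed by retesting the lists $G(Z)$ and counting supersets within them.
- After step 5, all of $U_2$ is dead. By part 3, each $Z\in S$ has at most $\theta$ alive extensions left at scale $i+1$, so it is $(i+1)$-light.

This proves the claim. By part 1 of Lemma C.3, every list passed to Sweep has at most $WB$ members.

*The number of calls.* Say that a call to Eliminate is *active* if it passes step 1. Give it the potential

$$i+\Big\lfloor\frac1c\min_{Z\in S}|Z|\Big\rfloor.$$

Alive sets have fewer than $c\ell$ points, so the potential lies between $0$ and $2\ell-1$. An active call starts at most five calls to Eliminate: two in step 4, two in step 5 and one in step 6. In step 4 the scale is unchanged and the minimum size grows by at least $c$. In steps 5 and 6 the scale grows and the minimum size does not decrease.

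So each active child has a larger potential than its parent, and the number of active calls is at most

$$1+5+\dots+5^{2\ell-1}\le25^\ell/4.$$

By Lemma C.2, the learner makes at most $25^\ell(\mathrm{opt}+1)/4$ mistakes in Play. Each active call uses $O(TWB)$ tests, and its other work is polynomial in $TWB$. The total time and number of oracle calls are therefore $(T\ell^\ell)^{O(k)}$.

*The sampling step.* Consider a call $\mathrm{Sweep}(U,i)$ with $|U|>W$, and condition on everything before it. The last time at which each member of $U$ is alive is determined by the class, the labels and the probes. Let $U^*$ consist of the $W$ members for which this time is largest, with ties broken in a fixed way.

The sample $S'$ misses $U^*$ with probability at most $(1-1/B)^W\le e^{-L}$. Suppose it meets $U^*$. When $\mathrm{Eliminate}(S',i)$ returns, some member of $U^*$ is dead, and hence so is every member of $U\setminus U^*$. Thus $|S''|\le W$.

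There are at most $25^\ell$ calls to Sweep. Including the failure probability of Lemma C.1, the analysis fails with probability at most

$$T^{-5}+(2T)^{-u}+25^\ell(2T)^{-12u}\le1/T.$$

This adds at most one to the expected number of mistakes, which is therefore at most $25^\ell(\mathrm{opt}+1)$. ∎

### C.5 Extensions

**Proof of Theorem 3.5.** *Partial concepts.* A sample is realizable if some concept is defined and correct on all of it. Subsamples of realizable samples are realizable, so (K1)–(K4) hold. The realizable labelings of any fixed set form a total class of VC dimension at most $v$, so Sauer's lemma applies in Lemma C.1.

The proof above therefore holds with $\mathrm{opt}$ read as the rank of the tree of realizable prefixes. This rank is at most $d$. The tree has at most $(T+1)^{v+1}$ nodes, so the rank is also at most $(v+1)\log(T+1)$.

*Unknown order.* Repeated instances cause no mistakes and can be ignored. Let $\pi$ range over partial labelings, and let $K(\pi)$ consist of subsets of the unlabeled points. The sequence $K_t$ is still fixed by the adversary and the probes, so only Play must change.

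The new Play first lists the at most $W\theta$ pairs counted by $f$. When an instance arrives, it retests them under both labels and predicts the label that gives the larger value of $f$. It stops when $f=0$. Inequality (2) holds for any next instance, so each mistake at least halves $f$. Play thus makes at most $\log(W\theta)+1=O(k\log(T\ell^\ell))$ mistakes. Multiplying by $25^\ell$ gives the claim. ∎

## D Transductive Online Learning with Weighted ERM Oracle: Lower Bounds

Call $w\in\mathbb R^n$ *generic* if it gives distinct scores to distinct binary strings. Replacing $w_t$ by $w_t-\eta2^{-t}$, for a small enough $\eta>0$ that depends only on $w$, makes $w$ generic and implements lexicographic tie-breaking. So we may assume that all queries are generic.

### D.1 A Comparison Class of Small Dimension

Fix integers $A\ge3$ and $m\ge1$. A *word* assigns a symbol of $\mathbb Z_A$ to each position in $[m]\times[A^2]$. We write each symbol as a unit vector of length $A$, so that a word is also a binary string of length $n=mA^3$. The positions $(i,\cdot)$ form *block* $i$, and the blocks appear in order. Let $\mu$ be the uniform measure on words.

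Define a random embedding $E$ of $\{0,1\}^m$ into words. Draw a uniform word $z$ and independent uniform indices $J_1,\dots,J_m\in[A^2]$. Call the positions $(i,J_i)$ *marked*. The word $E(g)$ is obtained from $z$ by adding $g_i$ to the symbol at $(i,J_i)$, for each $i$.

Every bit in block $i$ of $E(g)$ is a constant, $g_i$, or $1-g_i$, and at least one is not constant. So $E$ is affine and injective, and it increases neither dimension of a class.

We use the General Hypercontractivity Theorem [OD14, Chapter 10] in the following form. For a character $\chi$ of the group of words, let $|\chi|$ be the number of positions on which it depends. If $q>2$ and $0\le\rho\le(q-1)^{-1/2}A^{1/q-1/2}$, then every real function $\varphi$ on words satisfies

$$\sum_\chi\rho^{2|\chi|}|\hat\varphi(\chi)|^2\le\|\varphi\|_{q/(q-1)}^2,\tag{3}$$

where norms are with respect to $\mu$. The choice $q=A$ and $\rho=1/A$ is allowed.

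The next lemma is a large-alphabet version of the density bound in [Wu26].

**Lemma D.1 (The Maximizer Is Spread Out).** *Let $G\subseteq\{0,1\}^m$ with $1\le|G|\le2^A$, and let $w$ be generic. Let $X$ be the maximizer of $w$ over $E(G)$. Then $\Pr[X\in H]\le2\sqrt{\mu(H)}$ for every set $H$ of words.*

**Proof.** Condition on $J=(J_1,\dots,J_m)$. The unmarked symbols of $X$ are those of $z$. The marked symbols of $X$ are a function of the marked symbols of $z$, and differ from them by some $g\in G$. So the conditional density $\varphi_J$ of $X$ with respect to $\mu$ depends only on the marked positions, and $0\le\varphi_J\le|G|$. Since $\varphi_J$ has mean $1$,

$$\|\varphi_J\|_{A/(A-1)}\le|G|^{1/A}\le2.$$

The density of $X$ is $\psi=\mathbb E_J\varphi_J$. The coefficient $\hat\varphi_J(\chi)$ vanishes unless all positions on which $\chi$ depends are marked. That event has probability at most $A^{-2|\chi|}$. By Cauchy–Schwarz,

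$$|\hat\psi(\chi)|^2\le A^{-2|\chi|}\,\mathbb E_J|\hat\varphi_J(\chi)|^2.$$

Summing over $\chi$ and applying (3) gives $\|\psi\|_2\le2$. Finally, $\Pr[X\in H]\le\|\psi\|_2\sqrt{\mu(H)}$. ∎

**Lemma D.2 (Comparison Class).** *Let $s\ge1$ be an integer with $n\le A^s$. There is a set $\mathcal N$ of words, of Littlestone dimension at most $16s$, such that for all $G$ and $w$ as in Lemma D.1,*

$$\Pr_E\Big[\max_{g\in G}\langle w,E(g)\rangle>\max_{h\in\mathcal N}\langle w,h\rangle\Big]\le2A^{-s}.$$

**Proof.** Let $\mathcal N$ consist of $A^{5s}$ independent uniform words. We require two properties.

First, $\mathcal N$ should meet every open halfspace $H$ with $\mu(H)\ge A^{-2s}$. Halfspaces in $\mathbb R^n$ have VC dimension $n+1$, so they cut out at most $2^{(n+1)^2}$ subsets of $\{0,1\}^n$. Each one of measure at least $A^{-2s}$ is missed with probability at most $\exp(-A^{3s})\le e^{-n^3}$. Since $n\ge27$, this property fails with probability less than $1/2$.

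Second, for $r=8s$, no $r$ of the sampled words should agree on $r$ positions. This fails with probability at most

$$A^{5sr}\,n^r\,A^{-r(r-1)}\le A^{r(6s+1-r)}<1/2.$$

Fix $\mathcal N$ with both properties.

To bound its Littlestone dimension, consider the online learner that predicts $0$ on new points until it has made $r$ mistakes. These mistakes reveal the symbols at $r$ positions, so fewer than $r$ members of $\mathcal N$ remain consistent. Halving then makes at most $\log r$ more mistakes. The total is at most $2r=16s$.

Finally, the halfspace $H=\{x:\langle w,x\rangle>\max_{h\in\mathcal N}\langle w,h\rangle\}$ misses $\mathcal N$, so $\mu(H)<A^{-2s}$. The event in the statement is $X\in H$, and Lemma D.1 bounds its probability. ∎

### D.2 Doubling the Number of Mistakes

An *instance distribution* $\mathcal P$ of length $m$ is a distribution on pairs $(\mathcal C,y)$ with $y\in\mathcal C\subseteq\{0,1\}^m$. Let $M_Q(\mathcal P)$ be the infimum of the expected number of mistakes on $\mathcal P$, over learners that make at most $Q$ calls whatever answers they receive.

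Given $\mathcal P$, independently draw $(\mathcal C',y')\sim\mathcal P$, $(\mathcal C'',y'')\sim\mathcal P$ and the embedding $E$. Let $\mathcal P^+$ be the distribution of

$$\mathcal C=(\mathcal C'\times\mathcal N)\ \cup\ \big(\{y'\}\times E(\mathcal C'')\big),\qquad y=(y',E(y'')).\tag{4}$$

Its length is $m(1+A^3)$. The following is Wu's composition lemma for our choice of $E$ and $\mathcal N$. We include the proof for completeness.

**Lemma D.3 (Composition).** *If $mA^3\le A^s$ and all classes in the support of $\mathcal P$ have at most $2^A$ concepts, then*

$$M_Q(\mathcal P^+)\ge2M_Q(\mathcal P)-2mQA^{-s}.$$

**Proof.** Fix a learner $\mathcal A$ for $\mathcal P^+$ that makes at most $Q$ calls.

*The first $m$ rounds.* Consider a reference run of these rounds, in which queries are answered from $\mathcal C'\times\mathcal N$. Each answer takes one call to the oracle for $\mathcal C'$. So the reference run defines a learner for $\mathcal P$, and makes at least $M_Q(\mathcal P)$ expected mistakes.

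Condition on both draws from $\mathcal P$ and on the coins of $\mathcal A$. The reference queries $w=(w',w'')$ are then fixed, and $E$ keeps its distribution. Since $\{y'\}\times\mathcal N\subseteq\mathcal C'\times\mathcal N$, the true answer to $w$ can differ from the reference answer only if $w''$ has a larger maximum on $E(\mathcal C'')$ than on $\mathcal N$.

By Lemma D.2, this happens for some reference query with probability at most $2QA^{-s}$. Otherwise the two runs coincide. So $\mathcal A$ makes at least $M_Q(\mathcal P)-2mQA^{-s}$ expected mistakes in these rounds.

*The remaining rounds.* We build a learner for $(\mathcal C'',y'')$. It draws $(\mathcal C',y')$ and $E$ itself and simulates $\mathcal A$. Since $E$ is affine, each query to $\mathcal C$ can be answered with one query to $\mathcal C''$.

To predict $y''_i$, it runs $\mathcal A$ up to the first nonconstant bit of block $i$. It knows all earlier labels. That bit equals $y''_i$ or $1-y''_i$, so the prediction of $\mathcal A$ converts into a prediction of $y''_i$ that is wrong exactly when $\mathcal A$ is wrong. Once $y_i''$ is revealed, the whole block is known. Hence $\mathcal A$ makes at least $M_Q(\mathcal P)$ expected mistakes in the remaining rounds. ∎

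### D.3 Proof of the Lower Bound

**Proof of Theorem 3.2.** Let $D=\min\{d,v\log T\}$. In this proof, set

$$\ell=\Big\lfloor\tfrac1{100}\sqrt{v/k}\Big\rfloor,\qquad a=\min\Big\{\lfloor d/v\rfloor,\ \big\lceil\tfrac14\log T\big\rceil\Big\}.$$

Then $D/4\le av\le d$.

*The base instance.* Take the $2^a$ thresholds on $2^a-1$ ordered points, with a uniformly random target. Present the points level by level in their balanced search tree. On each of the $a$ levels, one label is a fair coin given the past.

Let $\mathcal P_0$ be the concatenation of $v_0\le v$ independent copies, with the product class. It has VC dimension $v_0$, Littlestone dimension at most $av_0$, and length at most $2vT^{1/4}$. The class is fixed, so the oracle reveals nothing about the target. Every learner makes at least $av_0/2$ expected mistakes.

Throughout, we pad instances to length $T$ with points on which all concepts vanish. If $\ell=0$, take $v_0=v$. The length is at most $T$ because $T\ge4v^2$, and the bound $av/2\ge D/8$ proves the theorem.

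*The recursion.* Suppose $\ell\ge1$. Then $v\ge10^4$ and $T\ge(2v)^{200\ell}$. Set

$$v_0=\lfloor v/6\rfloor,\qquad\xi=T^{1/(8\ell)},\qquad A=\lfloor\xi\rfloor,\qquad s=80k\ell,\qquad Q=T^{3k}.$$

We have $\xi\ge(2v)^{25}$ and $A\ge\sqrt\xi$, so $A^s\ge T^{5k}$.

Let $\mathcal P_{j+1}=\mathcal P_j^+$ for $0\le j<\ell$. The length of $\mathcal P_0$ is at most $\sqrt T$, and each step multiplies the length by at most $A^4$. So all lengths are at most $T\le A^s$, as Lemma D.2 requires.

*The dimensions.* Both dimensions are subadditive under products on disjoint domains, and $E$ increases neither. By induction from (4), each class in the support of $\mathcal P_j$ is a union of $2^j$ classes with VC dimension at most $v_0+16sj$ and Littlestone dimension at most $av_0+16sj$.

We have $51s\ell=4080k\ell^2\le v/2$. By Lemma B.2, for every $j\le\ell$ the VC dimension of the union is at most

$$3v_0+51s\ell\le v,$$

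and its Littlestone dimension is at most

$$3av_0+51s\ell\le d.$$

Sauer's lemma now gives

$$\log|\mathcal C|\le v\log(T+1)\le16v\ell\log\xi\le v^2\log\xi\le A.$$

So Lemma D.3 applies at every step.

*The mistakes.* The loss in Lemma D.3 is at most $2T\cdot T^{3k}\cdot T^{-5k}\le1$. Hence

$$M_Q(\mathcal P_\ell)-1\ge2^\ell\big(M_Q(\mathcal P_0)-1\big).$$

Since $v_0\ge v/7$ and $D\ge v\ge10^4$, we have $M_Q(\mathcal P_0)-1\ge D/56-1\ge D/60$.

Finally, take any learner that makes at most $T^k$ expected calls. If it attempts more than $Q$ calls, stop it and predict $0$ from then on. By Markov's inequality this happens with probability at most $T^{-2k}$, so it adds at most one expected mistake. The original learner therefore makes at least

$$M_Q(\mathcal P_\ell)-1\ \ge\ \frac{2^\ell D}{60}\ \ge\ \frac{2^{\sqrt{v/k}/100}D}{120}$$

expected mistakes on $\mathcal P_\ell$, and hence on some fixed instance in its support. ∎

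## E The Agnostic Setting: Upper and Lower Bounds

**Proof of Theorem 4.1.** *Part 1.* Let $p=(4Q)^{-1/(v-1)}$. Draw the labels $y$ uniformly from $\{0,1\}^T$. Form a set $U$ by including each $t$ with $y_t=1$ independently with probability $p$.

Let $\mathcal B$ consist of all strings with at most $v-1$ ones, and let $\mathcal C=\mathcal B\cup\{\mathbf 1_U\}$. This class has Littlestone dimension at most $v$: predict $0$ on new points, and after $v$ mistakes only $\mathbf 1_U$ remains.

Consider the run of the learner on the labels $y$ with the oracle for $\mathcal B$. It makes $T/2$ expected mistakes and at most $Q$ expected calls. Given $y$, its queries are independent of $U$.

A query with fewer than $v$ positive points gets the same answer for $\mathcal B$ and for $\mathcal C$. Either it is contradictory, or the answer is the indicator of its positive points. Any other query gets different answers only if all its positive points lie in $U$, which has probability at most $p^v$.

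So the run with $\mathcal C$ differs from this run with probability at most $Qp^v=p/4$. It therefore makes at least $T/2-pT/4$ expected mistakes. The concept $\mathbf 1_U$ makes $(1-p)T/2$ expected mistakes. The expected regret is at least $pT/4\ge T/(16Q^{1/(v-1)})$.

*Part 2.* This is the standard reduction through a random cover. Draw $m$ independent uniform indices, and list their realizable labelings one point at a time. There are at most $(m+1)^v$ of them. Extend each to a single realizable labeling of $[T]$, again one point at a time. In total this takes at most $2T(m+1)^v$ calls.

Let $h^*$ be the best concept for the fixed label sequence. Some listed concept agrees with $h^*$ on the sample. By the $\varepsilon$-net theorem [BEHW89], with probability at least $1-1/m$, every concept that agrees with $h^*$ on the sample differs from it on $O(vT\log m/m)$ points. Exponential weights over the list has expected regret $O(\sqrt{vT\log m})$ against its best member [CL06]. Adding these two terms, and $T/m$ for the failure event, gives the bound. ∎
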